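# One Block Is Enough: Which LoRA Placements Can Simulate Every Transformer?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one block of a frozen transformer do the work of all the others? Sensitivity analysis suggests tuning values and outputs, because the softmax damps updates to queries and keys. We prove that for expressive power the order is reversed. Call a set of attention blocks *complete* if tuning it, together with a scalar input gain and a linear head, lets a generic backbone approximate every softmax–ReLU transformer of a given size. The backbone's size may not depend on the accuracy or the context length. For unmasked pre-norm backbones we classify all sixteen placements: **a placement is complete if and only if it contains the query or the key block**.

Given register tokens, query-only LoRA needs a backbone only a constant factor wider and deeper than the target. Tuning values and outputs, even together with ReLU MLPs, stays asymptotically at chance on a task that one attention head solves. This holds at any fixed depth, at full rank, and with unbounded real weights. For copying $n$ numbers, a rank-6 query or key update needs weights of size $n^{O(1)}$, while frozen queries and keys force weights of size $\exp(\Omega(n^{1/p}\log n))$ at head dimension $p$.

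## 1 Introduction

What is lost by leaving a block frozen? Parameter-efficient fine-tuning (PEFT) requires a choice of blocks before training begins. Some costs of a poor choice can be repaid with a higher rank or a longer run. Others cannot, because the desired function lies outside everything the chosen blocks can express.

The original LoRA study settled on the query–value pair (Hu et al., 2022). *LoRA in the Right Place* (Anonymous, n.d.) asks whether some blocks are intrinsically more important, and proposes the data-agnostic ranking $W_O\ge W_V\gg W_Q\approx W_K$. Its evidence consists of experiments and first-order bounds for one attention layer. There is also an intuitive argument for that ranking: values and outputs can write new vectors into the residual stream, whereas queries and keys only reweight vectors that are already there.

This paper studies the question for the full nonlinear network, with many layers and heads, residual connections, normalization and MLPs. We begin with one head that attends almost entirely to the class token. The small mass left on the other tokens is a number controlled by the query block, and the frozen value path stores it in the residual stream. Chaining such numbers gives a general computation.

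We obtain three results.

1. **Queries alone, or keys alone, suffice.** Almost every sufficiently large backbone simulates every target transformer of a given size by LoRA on one of these blocks (Theorem 3). For queries, the overhead in width, depth and trainable parameters can be made constant (Theorem 4).
2. **Values and outputs do not suffice.** The obstruction holds for every backbone, with no restriction on the rank, norm or precision of the updates (Theorem 5). This completes the classification (Corollary 6).
3. **The gap is superpolynomial on copying.** This version of the separation also holds with causal masks, positional embeddings and arbitrary Lipschitz tokenwise adapters (Theorem 7).

## 2 Related Works

**Expressive Power of Fine-tuning.** The closest result is that of Zeng & Lee (2024). They match a target transformer of the same size exactly, using updates of rank up to half the width. They adapt all four attention blocks and some further parameters, in a model without residual connections. Our simulation is approximate and uses a larger backbone, but it adapts one attention block in a residual pre-norm network. Giannou et al. (2023) simulate smaller ReLU networks by tuning normalization layers. Dong et al. (2025) prove an expressivity theorem for transformers with frozen queries and keys, and observe that their retrieval accuracy falls on longer inputs. Conangla Planes (2026) bounds the query rank needed to match attention distributions, without treating the rest of the network. Placement has also been studied through generalization and feature norms (Yao et al., 2024; Hayou et al., 2025). To our knowledge, neither the sufficiency of queries or keys nor the classification was known.

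**Limits of Restricted Attention.** Altabaa et al. (2026) prove retrieval lower bounds for uniform attention at finite precision. Lower bounds with unrestricted real weights are known for one layer (Kozachinskiy et al., 2025) and, through VC dimension, for many layers (Dooley et al., 2026). These real-weight bounds apply to fully trained transformers, so they do not separate placements.

**Borrowed Techniques.** Training the input and output maps around a frozen transformer follows Lu et al. (2022), and register tokens are due to Darcet et al. (2024). Huben & Morris (2023) use attention to a bias token as a neuron, and Saha et al. (2026) recover exponential sums from softmax heads. Both choose the value matrices, which we must leave frozen. Finite-difference constructions of identities and products are standard (Kidger & Lyons, 2020). The lower bound in Theorem 7 combines polynomial approximation of bounded attention (Alman & Song, 2023) with a bottleneck argument in the spirit of Sanford et al. (2023) and Jelassi et al. (2024). Theorem 5 uses the preparation theorem of Lion & Rolin (1997).

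## 3 Complete Placements for PEFT

### 3.1 Problem Formulation

**Backbones.** A backbone has $L$ layers, $H$ heads of dimension $p$, and width $d=Hp$. Its sequence starts with fixed *anchors*: a class token $c_0$ and $R\ge0$ registers $c_1,\dots,c_R$. The inputs $u_1,\dots,u_n\in[-1,1]^w$ follow as *data tokens* $x_i=e+\gamma Eu_i$. Any positional features are part of $u_i$.

Write $\hat x=N(x)=x/\sqrt{\eta+\|x\|^2}$ for RMS normalization, with $\eta>0$. Each layer performs

$$
x_i\leftarrow x_i+\sum_{h=1}^H O_hV_h\sum_jA^h_{ij}\hat x_j,\qquad A^h_{ij}=\operatorname{softmax}_j\langle Q_h\hat x_i,K_h\hat x_j\rangle,\tag{1}
$$

$$
x_i\leftarrow x_i+W_2\,\phi(W_1\hat x_i+b_1)+b_2.\tag{2}
$$

Here $Q_h,K_h,V_h,O_h^\top\in\mathbb R^{p\times d}$, and normalization gains are absorbed into the adjacent matrices. The activation $\phi$ is ReLU or real analytic, such as GELU or SiLU. The MLP width is arbitrary, and attention is unmasked or causal. An affine head maps each final $\hat x_i$ to $\mathbb R^w$.

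**Placements.** A placement is a set $\mathcal S\subseteq\{Q,K,V,O\}$. An $\mathcal S$-*tuning* updates the listed blocks in every layer, and chooses the scalar $\gamma$ and the head. Everything else is frozen. As in standard LoRA, rank refers to the $d\times d$ matrix obtained by stacking all heads.

**Targets.** Let $\mathcal T(\ell,g,k)$ be the standard class of softmax–ReLU transformers (Yun et al., 2020) with $\ell$ layers, $g$ heads of dimension $k$, width $w=gk$, and MLP width $4w$. A target applies (1)–(2) directly to $u_1,\dots,u_n$, with ReLU and without anchors or normalization. It uses the same mask as the backbone, and its weights are arbitrary real numbers.

A backbone *simulates* $\mathcal T(\ell,g,k)$ through $\mathcal S$ if, for every target, every $n$ and every $\delta>0$, some $\mathcal S$-tuning is within $\delta$ of the target at every data token of every input of length at most $n$.

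A placement is **complete** if, for each $(\ell,g,k)$, there is an architecture in which almost every backbone simulates $\mathcal T(\ell,g,k)$ through that placement. "Almost every" refers to Lebesgue measure on the frozen parameters. It therefore covers any checkpoint of the architecture after an arbitrarily small Gaussian perturbation.

### 3.2 Block Ranking by Expressive Power

**TL;DR.** *Either $W_Q$ or $W_K$ is complete alone. The pair $W_V,W_O$ is not complete.*

#### 3.2.1 A Toy Example

Consider one head in which the class token has value $c$ and every data token has value $c_*$. The definition of softmax gives the following identities.

**Proposition 1 (Sums and Reciprocals).** *Let $Z=\sum_je^{b_j}$ and $s>0$. With logit $0$ on the class token and logits $b_j+\log s$ on the data tokens, the output is*

$$c+\frac{sZ}{1+sZ}(c_*-c).$$

*With logits $\log s$ and $b_j$ instead, the output is*

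$$c_*+\frac{sZ^{-1}}{1+sZ^{-1}}(c-c_*).$$

For small $s$, the head writes $Z$ or $1/Z$ along a fixed direction at amplitude $s$. The next query matrix can be chosen to read that direction, so we need no control over which direction it is.

#### 3.2.2 The Multi-Layer Case

An *exponential program* of width $m$ is a sequence of layers, each with at most $m$ gates of the form

$$
z'_{i,h}=\Big(\sum_j\exp b_h(z_i,z_j)\Big)^{\sigma_h},\qquad\sigma_h\in\{1,-1\},\tag{3}
$$

followed by a tokenwise affine readout. The sum runs over the data tokens visible to $i$. Each $b_h$ is *biaffine*, meaning affine in each argument separately.

**Proposition 2 (Programs Approximate Transformers).** *On inputs of length at most $n$, every target in $\mathcal T(\ell,g,k)$ is a uniform limit of exponential programs of depth $8\ell$ and width $9w+2$.*

#### 3.2.3 $W_Q$ or $W_K$ Alone in a Frozen Transformer

Two obstacles separate programs from real backbones. The frozen MLPs distort whatever is stored, and the residual stream retains old results that queries cannot directly erase.

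A hierarchy of scales removes both. We keep all data tokens near one reference point, where the frozen tokenwise maps act linearly to first order. Each layer then writes at a much larger scale than the previous one, which makes the old contents negligible.

**Theorem 3 (One Block Is Enough).** *Let $R=0$, $L\ge8\ell$, $H\ge9w+2$ and $p\ge9w+4$. With either mask, almost every backbone simulates $\mathcal T(\ell,g,k)$ through $\{Q\}$, and also through $\{K\}$. Updates of rank at most $9w+4$ suffice.*

This construction uses only the class token, which plays an essential role. With no anchors, query and key updates have no effect on constant sequences. With more anchors, each head can write several numbers, and the quadratic cost in width disappears.

**Theorem 4 (Constant Overhead for Queries).** *Let $R=k$, $L\ge4\ell$, $H\ge9g$ and $p\ge2k+2$. With either mask, almost every backbone simulates $\mathcal T(\ell,g,k)$ through $\{Q\}$, with updates of rank at most $6w+2$.*

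At the smallest permitted size, the backbone has depth $4\ell$ and width at most $36w$. The tuning has $O(\ell w^2)$ parameters, the same order as the target itself.

In both theorems, one null set of backbones is excluded for all targets, lengths and accuracies at once. Normalization inside the target can be added at logarithmic cost in depth (Appendix A).

#### 3.2.4 $W_V$ and $W_O$: What Is Out of Reach?

Consider the following *count test* at length $n\ge27$. Draw $s$ uniformly from $[1/3,2/3]$ and, independently, a uniform sign. According to the sign, let $J$ be

$$J_+=\lceil2n^{1-s}\rceil\qquad\text{or}\qquad J_-=\lfloor n^{1-s}/2\rfloor.$$

The input is $u_i=(s,\mathbf 1[i\le J],0)$, so the first $J$ tokens are marked. A model predicts the sign by comparing its third output coordinate at token 1 with $1/2$.

One unmasked head solves this test. Give the marked tokens logit $s\log n$, give the others logit $0$, and average the marks into the third coordinate. The result is

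$$
\frac{Jn^s}{Jn^s+n-J},\tag{4}
$$

which is at least $2/3$ for $J_+$ and at most $2/5$ for $J_-$.

**Theorem 5 (Values and Outputs Stay at Chance).** *Fix an unmasked backbone architecture and $B>0$. Consider all parameter settings with $\|Q_h\|,\|K_h\|\le B$ in every layer. If $\phi$ is not ReLU, also require $\|W_1\|,\|b_1\|\le B$. All other parameters are arbitrary real numbers and may depend on $n$. There is a constant $C$, depending only on the architecture and $B$, such that every such model has accuracy at most*

$$\frac12+\frac{C}{\log n}$$

*on the count test.*

Because the weights are unbounded, no Lipschitz estimate applies. The proof uses the fact that normalization confines frozen logits to a bounded interval. As a result, the decision boundaries of the entire family consist of boundedly many approximate power laws in $s$. The test requires the exponential boundary $J\approx n^{1-s}$.

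**Corollary 6 (Classification).** *For unmasked attention, $\mathcal S\subseteq\{Q,K,V,O\}$ is complete if and only if $\mathcal S\cap\{Q,K\}\ne\varnothing$.*

*Proof.* Theorem 3 gives sufficiency. If $\mathcal S\subseteq\{V,O\}$, all $\mathcal S$-tunings of a given backbone satisfy Theorem 5 with the same $B$. The head (4) is a target in $\mathcal T(1,1,3)$, and approximating it within $1/20$ gives accuracy one. This is impossible for large $n$. ∎

### 3.3 Comparison with Existing Placement Rules

Anonymous (n.d.) compares the pairs QK, QV and OV, and recommends OV. Of these three, OV is the only incomplete one.

This is consistent with that paper's derivative bounds and experiments. Our heads operate where attention is saturated, and the construction uses the resulting damping to keep intermediate results small. It compensates with large updates. Low sensitivity to small updates therefore does not imply low expressive power.

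## 4 A Test Case: Copying

The classification ignores the size of the weights. We now show that a separation remains when size is counted.

Let $n\ge3$, $\theta_j=2\pi j/n$ and $y\in[-1,1]^n$. The input has $2n$ tokens,

$$u_j=(\cos\theta_j,\sin\theta_j,1,y_j),\qquad u_{n+j}=(\cos\theta_j,\sin\theta_j,0,0).$$

A model *copies* if its first output coordinate at token $n+j$ is within $1/4$ of $y_j$, for all $j$ and $y$.

**Theorem 7 (The Price of Freezing Queries and Keys).** *The following hold with either mask.*

*(a) Let $R=0$ and $p\ge6$. Almost every backbone copies, for every $n$, after a rank-6 tuning through $\{Q\}$, and also through $\{K\}$. All tuned weights have magnitude at most $n^{C}$, where $C$ depends only on the backbone.*

*(b) Suppose $\|Q_h\|,\|K_h\|\le B$ and $\|O_hV_h\|\le\Lambda$, with $\Lambda\ge1$. Allow each map (2) and the output map to be any $\Lambda$-Lipschitz tokenwise maps. Allow the embedding to be any position-dependent continuous function of $u_i$. If the model copies, then every integer $r\ge1$ with $LH(p+1)r^p<n$ satisfies*

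$$(CH\Lambda^2)^{L+1}\ge r!/B^{2r},$$

*where $C$ depends only on $B$ and $\eta$.*

For a fixed architecture, part (b) gives $\log\Lambda=\Omega(n^{1/p}\log n)$. If $\phi$ is Lipschitz, $\Lambda$ is polynomial in the largest weight, so the logarithm of that weight obeys the same bound. Even with $n^{o(1)}$ layers and heads, fixed $p$ and $B$ force $\log\Lambda\ge n^{1/p-o(1)}$.

## 5 Conclusion

We determined which attention placements are complete. Queries or keys can take over the role of every other block in a smaller transformer. Values and outputs cannot take over the role of queries and keys at any fixed size.

These results concern representation, and do not show that gradient descent finds the updates. The simulations need a small input gain and large weights, which for general targets may be exponentially large. They do not cover rotary embeddings. The lower bounds are asymptotic in the context length. Theorem 5 uses unmasked attention without positional embeddings, and its extension to causal models with unbounded weights remains open.

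## References

J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.

A. Altabaa, T. Schnabel, and K. Tomlinson. Putting transformer theories to the test. arXiv:2610.32104, 2026.

Anonymous. LoRA in the right place: Which block to tune in parameter-efficient fine-tuning? Manuscript under review, n.d.

G. Conangla Planes. How much rank does LoRA need? Rank-error bounds for transformer attention. arXiv:2608.26052, 2026.

T. Darcet, M. Oquab, J. Mairal, and P. Bojanowski. Vision transformers need registers. *ICLR*, 2024.

Y. Dong, L. Noci, M. Khodak, and M. Li. Is random attention sufficient for sequence modeling? arXiv:2506.01115, 2025.

G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak, and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999, 2026.

L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bull. Amer. Math. Soc.*, 15, 1986.

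L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

L. van den Dries and P. Speissegger. O-minimal preparation theorems. In *Model Theory and Applications*, Quaderni di Matematica 11, 2002.

A. Giannou, S. Rajput, and D. Papailiopoulos. The expressive power of tuning only the normalization layers. *COLT*, 2023.

S. Hayou, N. Ghosh, and B. Yu. PLoP: Precise LoRA placement for efficient finetuning of large models. Preprint, 2025.

E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

R. Huben and V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

S. Jelassi, D. Brandfonbrener, S. Kakade, and E. Malach. Repeat after me: Transformers are better than state space models at copying. *ICML*, 2024.

P. Kidger and T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.

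A. Kozachinskiy et al. Strassen attention, split VC dimension and compositionality in transformers. *NeurIPS*, 2025.

J.-M. Lion and J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier*, 47(3):859–884, 1997.

K. Lu, A. Grover, P. Abbeel, and I. Mordatch. Frozen pretrained transformers as universal computation engines. *AAAI*, 2022.

B. Saha, Y. Xu, C. Ye, and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.

C. Sanford, D. Hsu, and M. Telgarsky. Representational strengths and limitations of transformers. *NeurIPS*, 2023.

X. Yao et al. Theoretical insights into fine-tuning attention mechanism: Generalization and optimization. arXiv:2410.02247, 2024.

C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

Y. Zeng and K. Lee. The expressive power of low-rank adaptation. *ICLR*, 2024.

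## Appendix

## A Proof for Proposition 2

Say that a continuous map is *obtained* in $q$ layers if it is a locally uniform limit of $q$-layer programs, simultaneously for all lengths up to $n$. Such maps are closed under locally uniform limits. They are also closed under composition, with depths adding: an affine readout can be absorbed into the next layer, and locally uniform convergence to continuous maps is preserved by composition.

**Step 1: Means.** Let $m_i$ be the number of data tokens visible to $i$. A *mean layer* is (3) with the sum divided by $m_i$. Its outputs are $m_i^{-\sigma_h}Z_{i,h}$, where $Z_{i,h}$ are the outputs of (3).

After computing $Z_{i,h}$, use a second layer to compute $m_i$, $m_i^{-1}$ and

$$\Big(\sum_je^{-\sigma_h\tau Z_{i,h}}\Big)^{-\sigma_h}=m_i^{-\sigma_h}e^{\tau Z_{i,h}}.$$

Subtract $m_i^{-\sigma_h}$, divide by $\tau$, and let $\tau\to0$. Thus a mean layer of width $m$ is obtained in two layers of width $m+2$. It remains to obtain each target layer in four mean layers of width $9w$.

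**Step 2: Copies and products.** A mean gate can compute $e^{f(z_i)}$ for any affine $f$. The limits

$$
\frac{e^{\tau v}-1}{\tau}\to v,\qquad\frac{e^{\tau(v+v')}-e^{\tau v}-e^{\tau v'}+1}{\tau^2}\to vv'
$$

give a copy with one gate and a product with three.

**Step 3: Attention.** For a target head with logits $b_{ij}$ and one of its value coordinates $v_j$, put $Z_i(\tau)=m_i^{-1}\sum_je^{b_{ij}+\tau v_j}$. Then

$$\frac{Z_i(\tau)Z_i(0)^{-1}-1}{\tau}\to\sum_j\operatorname{softmax}_j(b_{ij})\,v_j.$$

The first mean layer computes the $w$ quantities $Z_i(\tau)$, the $g$ reciprocals, and a copy of the input. The second computes the $w$ products and copies the input again. These layers use at most $3w$ and $4w$ gates. The output projection and residual addition are affine.

**Step 4: ReLU.** For all real $v$ and $\beta>0$,

$$\big|v\exp(-e^{-\beta v})-\max(v,0)\big|\le|v|e^{-\beta|v|}\le1/\beta.$$

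For $v\ge0$ this follows from $1-e^{-x}\le x$, and for $v<0$ from $e^x\ge x$.

The third mean layer computes $\zeta=e^{-\beta v}$ for each of the $4w$ preactivations $v$, and copies its $w$ inputs. The fourth uses

$$\frac{e^{\tau v-\zeta}-e^{-\zeta}}{\tau}\to ve^{-\zeta}$$

and copies the $w$ inputs again. These layers use $5w$ and $9w$ gates. The rest of the MLP is affine. ∎

**Remark (Normalized targets).** For $a\in[\eta,A]$, iterate $v\leftarrow v(3-av^2)/2$ from $v=A^{-1/2}$. The quantity $v\sqrt a$ stays in $(0,1]$ and grows by a factor of at least $11/8$ while it is at most $1/2$. After that, its distance $\epsilon$ from 1 is replaced by at most $3\epsilon^2/2$. Each step takes a bounded number of products. A normalization is therefore obtained to accuracy $\varepsilon$ in $O(1+\log(A/\eta)+\log\log(1/\varepsilon))$ additional layers.

## B Proof for Theorem 3

We allow registers throughout, so that the lemmas also apply to Theorem 4.

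### B.1 Encodings and Head Modes

Let $M\ge2$ bound the input length, the coefficients of the program being executed, and all its features on admissible inputs. Constants $C$ depend only on the backbone. We write $\tilde O(t)$ for a quantity bounded by $t(M\log(1/t))^C$ for $0<t\le M^{-C}$, uniformly over inputs. On a smaller range of the same form, such a quantity is at most $\sqrt t$.

A token's *type* is its index $\nu\in\{0,\dots,R\}$ if it is an anchor, and $*$ otherwise. A *frame* is a matrix

$$P=[c_0,\dots,c_R,c_*,D],\qquad D\in\mathbb R^{d\times m}.$$

A state *encodes features $z_i\in\mathbb R^m$ at order $a\ge1$* in this frame if

$$
x_\nu=c_\nu+t^a\tilde O(t),\qquad x_i=c_*+t^a\big(Dz_i+\tilde O(t)\big)\tag{B.1}
$$

for anchors $\nu$ and data tokens $i$.

A tokenwise map $\psi$ that is $C^2$ near the reference points preserves (B.1), with $c\mapsto\psi(c)$ and $D\mapsto\psi'(c_*)D$. Indeed, the Taylor remainder is $O(t^{2a}M^2)=t^a\tilde O(t)$.

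For $\psi=N$, denote the new frame by $\hat P=[\hat c_0,\dots,\hat c_*,\hat D]$. It has the same rank as $P$. This is because $N(c)$ is a positive multiple of $c$, and $N'(c_*)v$ is a positive multiple of $v$ plus a multiple of $c_*$.

Each head is assigned a mode from the table below, which gives the logits for a data token $i$. Here $s=t^{a-1}$, each $f_\nu$ is affine, and $b_{ij}$ is biaffine in $(z_i,z_j)$. Put $Z_i=\sum_je^{b_{ij}}$ and $\bar z_i=Z_i^{-1}\sum_je^{b_{ij}}z_j$. "Off" means the logit $(a+1)\log t-b_{\max}$, where $0\le b_{\max}\le M^C$ bounds all $|b_{ij}|$.

| Mode | Class token | Register $\nu$ | Data token $j$ | Ideal value of $\sum_jA_{ij}\hat x_j$ |
|---|---|---|---|---|
| idle | $0$ | off | off | $\hat c_0$ |
| sum | $0$ | off | $\log s+b_{ij}$ | $\hat c_0+sZ_i(\hat c_*-\hat c_0)$ |
| reciprocal | $\log s$ | off | $b_{ij}$ | $\hat c_*+sZ_i^{-1}(\hat c_0-\hat c_*)$ |
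| register | $0$ | $\log s+f_\nu(z_i)$ | off | $\hat c_0+s\sum_{\nu\ge1} e^{f_\nu(z_i)}(\hat c_\nu-\hat c_0)$ |
| average | off | off | $b_{ij}$ | $\hat c_*+t^a\hat D\bar z_i$ |

Anchors use the idle logits in every head. Under either mask, every token sees the class token, and every data token sees all anchors and itself.

There are two kinds of layers.

- A *writing layer* uses the first four modes. Its new features are the numbers $Z_i$, $Z_i^{-1}$ and $e^{f_\nu(z_i)}$ in the last column. The corresponding columns of $D'$ are $O_hV_h$ times the differences that multiply those numbers.
- An *averaging layer* uses the idle and average modes. Its new features are $z_i$ together with $V_h\hat D\bar z_i^{\,h}$ for each averaging head, and $D'=[D,(O_h)_{h\text{ averaging}}]$. If all heads are idle, the features are unchanged. We call this a *pass layer*.

In both cases the reference points become

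$$c'_\nu=c_\nu+\sum_hO_hV_h\hat c_0,\qquad c'_*=c_*+\sum_hO_hV_ho_h,$$

where $o_h=\hat c_*$ for reciprocal and averaging heads, and $o_h=\hat c_0$ otherwise. The frame then passes through the tokenwise map (2).

Starting from $[c_0,\dots,c_R,e,E]$, these rules define a frame at every layer. **The frames depend only on the frozen weights and the modes.** They do not depend on $t$ or on the functions $b$ and $f_\nu$.

### B.2 Three Lemmas

**Lemma 8 (Generic Frames).** *Fix the modes. Suppose $p\ge R+2$ and every frame has at most $d$ columns. For almost every backbone, all frames have full column rank, and each map (2) is smooth near its reference points. At each layer, the tuple $(Q_h\hat P,K_h\hat P,V_h\hat P)_h$ may also be required to avoid any prescribed null set.*

*Proof.* The initial frame has full rank almost surely. Fix the parameters preceding a layer, and suppose its input frame $P$ has full rank. Then $W\mapsto W\hat P$ is a surjective linear map, so preimages of null sets are null. This gives the last assertion for that layer.

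The minors of the frame after attention are polynomials in $(V_h,O_h)_h$. It suffices to find one choice with full rank. Take $O_h=\lambda O_h^0$.

In a writing layer, each head uses at most $p$ independent differences. Choose $V_h$ injective on their span. Then choose the $O_h^0$ so that all the images, together with $c_0,\dots,c_R,c_*$, are independent. In an averaging layer, choose the columns of the relevant $O_h^0$ so that they are independent together with those of $P$.

Divide the new columns by $\lambda$ and let $\lambda\to0$. The resulting matrix tends to one of full rank. Hence the frame has full rank for small $\lambda\ne0$.

For almost every $b_1$, no MLP preactivation vanishes at a reference point, so (2) is smooth there. The minors after (2) are polynomials in $(W_2,b_2)$, and the frame is unchanged at $(0,0)$. It therefore has full rank almost everywhere. Induction and Fubini's theorem finish the proof. ∎

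There are finitely many assignments of modes, so one null set serves for all of them.

**Lemma 9 (Programming the Logits).** *Assume (B.1), with $P$ of full column rank. Suppose $K_h\hat c_0,\dots,K_h\hat c_R,K_h\hat c_*$ are independent for every head. Let $F_h$ be a fixed matrix annihilating these vectors, and set $\kappa_h=F_hK_h\hat D$.*

*If each $b^h_{ij}$ is biaffine in $(z_i,\kappa_hz_j)$, a query update realizes all logits in the table up to $\tilde O(t)$. Its rank is at most $R+2+m'$ if the prescribed logits depend on the querying token's features through only $m'$ linear forms.*

*If every $K_h\hat P$ has full column rank, one may take $\kappa_h=I$. If every $Q_h\hat P$ has full column rank, a key update of rank at most $R+2+m$ realizes the table for arbitrary biaffine $b^h$.*

*Proof.* Let $\chi_i\in\mathbb R^{R+2}$ be the indicator of the type of token $i$, and set $z_i=0$ for anchors. Let $T_h$ be a left inverse of $[K_h\hat c_0,\dots,K_h\hat c_*]$. Define

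$$
Y=\begin{pmatrix}I&0\\0&t^{-a}I\end{pmatrix}\hat P^+,\qquad Y_h=\begin{pmatrix}T_h\\t^{-a}F_h\end{pmatrix}.
$$

By (B.1),

$$Y\hat x_i=(\chi_i,z_i)+\tilde O(t),\qquad Y_hK_h\hat x_j=(\chi_j,\kappa_hz_j)+\tilde O(t).\tag{B.2}$$

Each frozen logit equals a constant depending on the two types, plus $\tilde O(t)$. Subtract these constants from the prescribed logits. The result has the form $(\chi_i,z_i)^\top G_h(\chi_j,\kappa_hz_j)$, with $\|G_h\|\le(M\log(1/t))^C$. Set

$$\Delta Q_h=Y_h^\top G_h^\top Y.$$

The logit increases by $(Y\hat x_i)^\top G_h(Y_hK_h\hat x_j)$, which is the required amount up to $\tilde O(t)$.

If only the $m'$ forms $Sz_i$ are used, every $\Delta Q_h$ has the right factor $\operatorname{diag}(I,S)Y$. This bounds the rank of the stacked update. If $K_h\hat P$ has full column rank, take $F_h$ to be the last $m$ rows of a left inverse, which gives $\kappa_h=I$.

For keys, construct $Y_h$ in the same way from $Q_h$, with $\kappa_h=I$, and set $\Delta K_h=Y_h^\top G_hY$. The logit increases by $(Y_hQ_h\hat x_i)^\top G_h(Y\hat x_j)$, and all heads share the right factor $Y$. ∎

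**Lemma 10 (Execution).** *Consider $L$ writing or averaging layers followed by an affine readout. Suppose the conclusions of Lemma 8 hold, and the query version of Lemma 9 applies in every layer. For every $\delta\in(0,1)$, some $\{Q\}$-tuning computes the readout within $\delta$. It has the ranks given in Lemma 9 and weights of magnitude at most $(M/\delta)^C$. The same holds for keys.*

*Proof.* Take $\gamma=t^{L+1}$, so that the input encodes $u_i$ at order $L+1$. We show that a writing layer encodes its new features at order $a-1$, and an averaging layer encodes them at order $a$. In particular, $a\ge2$ on entering any layer, so $s\le t$.

By Lemma 9, each unnormalized attention weight has its prescribed value up to a factor $1+\tilde O(t)$. In every mode, some visible token has prescribed logit at least $-b_{\max}$. The total mass on off tokens is therefore $t^a\tilde O(t)$.

For idle and averaging heads, (B.1) now gives the last column of the table with error $t^a\tilde O(t)$. Multiply by $O_hV_h$ and add the residual. This proves the claim for averaging layers, and for anchors in all layers.

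For a sum head, the mass on data tokens is $s(Z_i+\tilde O(t))$, since $Z_i\le M$ and $s\le t$. For a reciprocal head, the mass on the class token is $s(Z_i^{-1}+\tilde O(t))$, since $Z_i^{-1}\le M$. For a register head, the mass on register $\nu$ is $s(e^{f_\nu(z_i)}+\tilde O(t))$.

Every $\hat x_j$ differs from its reference point by $O(t^aM)=s\tilde O(t)$. So the table holds for these three modes with error $s\tilde O(t)$. The old residual term $t^aDz_i$ is also $s\tilde O(t)$. This proves the claim for writing layers.

The map (2) preserves the encoding. After the last layer, let the head apply the program's readout to the last $m$ coordinates of $Y\hat x_i$, with $Y$ built from the final frame. By (B.2), the error is $\tilde O(t)$.

All tuned weights are at most $t^{-2(L+1)}(M\log(1/t))^C$ in magnitude. Choose $t=(\delta/M)^{C'}$ with $C'$ large enough. ∎

### B.3 Completing the Proof

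By Proposition 2, choose a program of depth $8\ell$ and width $9w+2$ within $\delta/2$ of the target. Its features are bounded, by compactness. Assign one sum or reciprocal head to each gate, leave the other heads idle, and make the remaining layers pass layers.

Every frame has at most $9w+4\le p$ columns. By Lemma 8, all frames and all matrices $Q_h\hat P$ and $K_h\hat P$ have full column rank almost surely. Lemma 10 then gives the required query tuning and key tuning, each of rank at most $9w+4$. ∎

## C Proof for Theorem 4

For each target layer, use four backbone layers. The first, third and fourth are writing layers with $9g$ register heads. Each computes $9gk=9w$ arbitrary gates $e^{f(z_i)}$. The second is an averaging layer with $g$ averaging heads. Extra heads are idle, and extra layers are pass layers.

The largest frame has $k+2+9w+gp$ columns. This is at most $9gp\le d$, because $8gp\ge16w+16$. Hence Lemma 8 applies. We may also assume that the $k+2$ reference keys are independent in every head.

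**Routing keys and values.** Consider an averaging layer that follows the first layer of a group. Since $p\ge2k+2$, choose $F_h\in\mathbb R^{k\times p}$ of rank $k$ annihilating the reference keys, as a measurable function of those keys. Let $\kappa_h=F_hK_h\hat D$, and let $\omega_h$ be the first $k$ rows of $V_h\hat D$. Stack these into

$$\Psi=(\kappa_h,\omega_h)_{h\le g}:\mathbb R^{9w}\to\mathbb R^{2w}.$$

With the reference keys fixed, $\Psi$ is a surjective linear function of the matrices $K_h\hat D$ and $V_h\hat D$. By Lemma 8, it has rank $2w$ almost surely.

Let $Q_h^\star,K_h^\star,V_h^\star$ be the target's matrices, and stack $\Psi^\star=(K_h^\star,V_h^\star)_{h\le g}$. Choose a linear injection $\iota:\mathbb R^w\to\ker\Psi$, and put $\Gamma=\Psi^+\Psi^\star+\iota$. The two summands have orthogonal ranges, so $\Gamma$ is injective. Moreover,

$$\kappa_h\Gamma=K_h^\star,\qquad\omega_h\Gamma=V_h^\star.$$

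**The four layers.** Let $u_i$ be the input to the target layer. The first layer writes $z_i=\exp(\tau\Gamma u_i)$, coordinatewise. Thus $\tilde z_i=(z_i-\mathbf 1)/\tau\to\Gamma u_i$ as $\tau\to0$.

The second layer uses the logits

$$b^h_{ij}=\langle Q_h^\star\Gamma^+\tilde z_i,\ \kappa_h\tilde z_j\rangle.$$

These are biaffine in $(z_i,\kappa_hz_j)$ and converge to the target's logits. The new features contain $z_i$ and $\omega_h\bar z_i^{\,h}$. Their affine functions $\Gamma^+\tilde z_i$ and $(\omega_h\bar z_i^{\,h}-\omega_h\mathbf 1)/\tau$ converge, respectively, to $u_i$ and to the output of target head $h$. This obtains the attention sublayer.

The third and fourth layers obtain the MLP by Step 4 of Appendix A, which uses only gates $e^{f(z_i)}$.

All these limits are locally uniform, and the first layer of each group absorbs the affine readout of the previous group. So the groups compose as in Appendix A. The four layers read at most $w,w,w$ and $5w$ linear forms. Lemma 10 executes them with rank at most $k+2+5w\le6w+2$. ∎

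## D Proof for Theorem 5

A set or function is *definable* if it is first-order definable in $\mathbb R_{\mathrm{an}}$. This is the ordered real field with real constants and all functions analytic near a compact box, restricted to that box. Definable functions include semialgebraic functions and are closed under composition. We use two published facts.

**Uniform finiteness** (van den Dries, 1986; 1998, Chapter 3). In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded uniformly over the family.

**Preparation** (Lion & Rolin, 1997; van den Dries & Speissegger, 2002). If $f:\mathbb R^q\times\mathbb R\to(0,\infty)$ is definable, its domain has a finite partition such that, on each piece,

$$
f(\omega,s)=A(\omega)\,|s-\xi(\omega)|^\lambda\,v(\omega,s),\qquad C_0^{-1}\le v\le C_0.\tag{D.1}
$$

The functions $A>0$ and $\xi$, and the constants $\lambda\in\mathbb Q$ and $C_0$, depend only on the piece.

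**Step 1: The whole family is definable.** At every layer, all marked tokens share one state, and so do all unmarked data tokens. The network therefore has at most $R+3$ distinct states, with multiplicities $1,\dots,1,J,n-J$. The formulas for these states make sense for real $0<J<n$. Let $F(\vartheta,n,s,J)$ be the relevant output, where $\vartheta$ collects all parameters.

Since $\|\hat x\|\le1$, every logit lies in $[-B^2,B^2]$. So only a restricted exponential occurs. The activation is either ReLU or an analytic function evaluated on a fixed bounded interval. All other operations are semialgebraic, as is the set of admissible $\vartheta$. Hence $F$ is definable jointly in $(\vartheta,n,s,J)$.

**Step 2: There are boundedly many thresholds.** By uniform finiteness, the boundary points in $(0,n)$ of $\{J:F>1/2\}$ can be listed in increasing order by finitely many definable functions $f_1,\dots,f_q$ of $(\vartheta,n,s)$. Give each function the value 1 wherever it is otherwise undefined.

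Call $s$ *good* if the model is correct on both $J_-$ and $J_+$. A boundary point then lies in $[J_-,J_+]$, and this interval is contained in $[n^{1-s}/4,\,4n^{1-s}]$. Thus some $f_\nu$ satisfies

$$|\log f_\nu(\vartheta,n,s)-(1-s)\log n|\le\log4.\tag{D.2}$$

**Step 3: Few values of $s$ are good.** Apply (D.1) to each $f_\nu$, with $\omega=(\vartheta,n)$. The number of pieces and their constants are independent of $\omega$.

Fix $\omega$ and one piece. Condition (D.2) confines

$$\psi(s)=s\log n+\lambda\log|s-\xi(\omega)|$$

to an interval of length $2\log(4C_0)$.

The set $|s-\xi(\omega)|\le2|\lambda|/\log n$ has measure $4|\lambda|/\log n$. On each of the two remaining half-lines, $\psi'\ge(\log n)/2$. So the points of this piece that satisfy (D.2) have measure at most

$$\frac{4|\lambda|+8\log(4C_0)}{\log n}.$$

Summing over functions and pieces, the good set has measure $O(1/\log n)$, uniformly in $\vartheta$. At every other $s$, the model is correct for at most one of the two equally likely signs. ∎

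## E Proof for Theorem 7

**Part (a).** Use one sum head in the first layer, with

$$b(u,u')=-n^3(1-u_1u_1'-u_2u_2')-n^3(1-u_3')+u_4'/8,$$

where the subscripts denote coordinates. Make all later layers pass layers.

At token $n+j$, source token $j$ contributes $e^{y_j/8}$ to the sum $Z$. Since $1-\cos(2\pi/n)\ge8/n^2$ and $n^3\ge8n$, every other token contributes at most $e^{1/8-8n}$. Hence

$$|8(Z-1)-y_j|\le e^{1/8}/16+16ne^{1/8-8n}<1/8.$$

All frames have at most six columns, and we may take $M=O(n^3)$. Lemmas 8–10 with $\delta=1/8$ prove the claim.

**Part (b).** Call the first $n$ data tokens *sources*, and all other tokens, including anchors, *readers*. For every layer and head, record the moments

$$\sum_{j\le n}(K_h\hat x_j)^\alpha\,(1,V_h\hat x_j)\in\mathbb R^{p+1},\qquad\alpha\in\mathbb N^p,\quad|\alpha|<r.$$

These are at most $LH(p+1)r^p<n$ continuous real functions of $y$. By the Borsuk–Ulam theorem on the boundary of the cube, there is a $y$ with $\|y\|_\infty=1$ such that all the moments agree on inputs $y$ and $-y$.

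Let $\Delta_l$ be the largest distance between a reader's states in these two runs after $l$ layers. Then $\Delta_0=0$. On $[-B^2,B^2]$, the Taylor polynomial of $\exp$ of degree $r-1$ has error at most

$$\rho=e^{B^2}B^{2r}/r!.$$

Below, the constants $C_i$ depend only on $B$ and $\eta$. Fix a head and a reader that sees $m$ tokens. Under either mask, it sees all sources or none. Compare the numerators $\sum_je^{\langle q,K_h\hat x_j\rangle}O_hV_h\hat x_j$ in the two runs, where $q$ is the reader's query.

- Each term from a reader changes by at most $C_1\Lambda\Delta_l$, because $N$ is Lipschitz and the logits are bounded.
- For the source terms, replacing the query of one run by that of the other costs at most $C_1\Lambda\Delta_l$ per term.
- With a common query, the Taylor parts of the two source sums are equal, because the moments agree. The remainders cost at most $2\Lambda\rho$ per term.

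The numerators thus differ by at most $C_2m\Lambda(\Delta_l+\rho)$. The same argument bounds the difference of the denominators by $C_2m(\Delta_l+\rho)$.

Each denominator is at least $me^{-B^2}$, and each head output has norm at most $\Lambda$. So the head outputs differ by at most $C_3\Lambda(\Delta_l+\rho)$. Summing over heads, adding the residual and applying the tokenwise map gives

$$\Delta_{l+1}+\rho\le C_4H\Lambda^2(\Delta_l+\rho).$$

The final outputs at any reader therefore differ by at most $\Lambda(C_4H\Lambda^2)^L\rho$. At a coordinate with $|y_j|=1$, copying forces them to differ by at least $3/2$. Substituting for $\rho$ and absorbing $e^{B^2}$ into $C$ proves the bound. ∎
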